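# The Approximability of Metric Precedence-Constrained Arborescences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Precedence-Constrained Minimum-Cost Arborescence problem asks for a cheapest arborescence in which given vertices may not be ancestors of others. With arbitrary costs it admits no approximation unless P = NP. With metric costs and an acyclic precedence graph, a greedy rule has ratio $O(\log n)$. We show that the best ratio attainable for the metric problem in quasi-polynomial time is $\Theta(\log n/\log\log n)$. The algorithm is deterministic and works in every metric. The lower bound holds already on the real line, unless NP has subexponential-time algorithms. We also show that the linear relaxation of the Set-Based model has integrality gap $\Theta(\log n)$, so the algorithm achieves a ratio that no rounding of this relaxation can certify.

## 1 Introduction

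The *Minimum-Cost Arborescence problem* (MCA) asks for a cheapest spanning tree of a directed graph whose arcs point away from a given root. It is solvable in polynomial time [7, 13], and its cut formulation has an integral relaxation [13].

Several related network design problems involve an order on the vertices. In the *Online Steiner Tree problem*, points of a metric space are connected as they arrive. Joining each point to the nearest earlier one costs $O(\log n)$ times the minimum spanning tree [18]. In the *Priority Steiner Tree problem*, a terminal may only use edges of sufficient priority. It has a logarithmic approximation [5] and a logarithmic integrality gap [14], and it is conditionally hard to approximate within $\Omega(\log\log n)$ [8]. The *Sequential Ordering Problem* asks for a Hamiltonian path that respects a partial order, and is hard to approximate even on a line [4]. The order may also be limited through the depth of the tree: on $n$ equally spaced points of a line, polylogarithmic depth costs a factor $\Theta(\log n/\log\log n)$ [12].

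The *Precedence-Constrained Minimum-Cost Arborescence problem* (PCMCA) was introduced by Dell'Amico et al. [9]. It models distribution networks in which a commodity must avoid some sites on its way to others. Chou et al. [6] proved it NP-hard and proposed the *Set-Based* model, whose relaxation has an average gap of 1.7% on their benchmarks. Later work developed exact methods for the problem and for its variation with waiting times [10, 11]. The reduction of [6] shows that feasibility is NP-hard, so arbitrary costs allow no approximation. This obstacle disappears when the costs are distances between sites. To our knowledge, the only guarantee available in that case is the $O(\log n)$ ratio inherited from [18], and no hardness of approximation was known.

The contributions of this paper, for metric costs and acyclic precedence graphs, are:

1. Proving that no quasi-polynomial-time algorithm has ratio $o(\log n/\log\log n)$, even on the real line, unless NP ⊆ SUBEXP.
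2. Proving that the integrality gap of the Set-Based model is $\Theta(\log n)$.
3. Giving a deterministic $O(\log n/\log\log n)$-approximation in quasi-polynomial time for every metric, which matches the lower bound.

Both lower bounds extend to transitive precedence graphs with the loss of a factor $\log\log n$.

Section 2 defines the problem and proves the two lower bounds. Section 3 presents the algorithm, and Section 4 draws conclusions.

## 2 The Metric Precedence-Constrained Minimum-Cost Arborescence Problem

An instance consists of a set $V$ of $n$ vertices, a root $r\in V$, a metric $c$ on $V$, and an acyclic precedence graph $(V,R)$ in which no arc enters $r$. Every ordered pair $(u,v)$ can be used as an arc of cost $c_{uv}$. An arborescence rooted at $r$ is *feasible* if there is no $(u,v)\in R$ such that $v$ is an ancestor of $u$. The objective is to find a feasible spanning arborescence of minimum cost, and this cost is denoted by $\mathrm{OPT}$.

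As in the reduction of [6], $R$ need not be transitive. We allow distinct vertices at distance zero; a small perturbation removes these from our constructions. Logarithms are in base 2, and quasi-polynomial time means $2^{(\log n)^{O(1)}}$.

Fix a linear order $\prec$ on $V$ in which $r$ is first and $u\prec v$ for all $(u,v)\in R$. Let $L$ be the cost of a minimum spanning tree. The greedy rule gives each vertex its nearest $\prec$-earlier vertex as parent. The result is feasible, so by [18]

$$L\le \mathrm{OPT}\le O(\log n)\,L. \tag{1}$$

As an example, place $r,u,v,w$ at the points $0,1,2,3$ and let $R=\{(w,u)\}$. The minimum spanning tree costs 3 and is infeasible. The optimum uses $(r,v),(v,u),(v,w)$ and costs 4. The greedy rule with the order $r,w,u,v$ pays 5.

### 2.1 Computational Complexity

Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$. The assumption NP ⊄ SUBEXP follows from the Satisfiability Hypothesis, and is not affected by the recent refutation of the Exponential Time Hypothesis (see [20]).

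**Theorem 1.** *Consider instances whose vertices lie on the real line. Unless* NP ⊆ SUBEXP*, no quasi-polynomial-time algorithm has ratio $o(\log n/\log\log n)$, and none has ratio $o(\log n/(\log\log n)^2)$ when $R$ is transitive. Every constant ratio is NP-hard to achieve, also when $R$ is transitive.*

The proof is by reduction from 3-SAT. A satisfying assignment yields two paths that serve the vertices of all scales at once. Without one, each path is useful on only a few scales. Using one coordinate of a repeated game for each scale is an idea of Halperin and Krauthgamer [16]. We rely on two known results.

*PCP theorem* [2, 17]. There are a constant $\varepsilon_0\in(0,1/8]$ and a polynomial-time reduction from 3-SAT to formulas with three distinct variables per clause, with the following property. Satisfiable formulas stay satisfiable. Unsatisfiable ones become *far*, meaning that every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses.

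*Parallel repetition* [21]. Choose $t$ clauses independently and uniformly, and a uniform variable in each. One player sees the clauses and gives a satisfying assignment for each. The other sees the variables and gives a value for each. They win if they agree in all $t$ coordinates. There is a constant $\gamma\in[1/2,1)$ such that, for every far formula and every $t\ge0$, they win with probability at most $\gamma^{2t}$.

**The construction.** Let $\Phi$ be a formula with $m\ge8$ clauses, and let $h$ be an integer. Put $k=\lceil\log h/\log(1/\gamma)\rceil$, so that $h\gamma^k\le1$ and $h\le2^k$. We take $h$ large enough that $1\le k\le h/2$.

The *locations* are the integers $0,\dots,m^h-1$. We write a location $z$ in base $m$ with digits $z_0,\dots,z_{h-1}$, least significant first, and identify digits with clauses. A *cell* $p$ of level $j\in\{0,\dots,h\}$ is obtained by fixing the digits $p_j,\dots,p_{h-1}$. It is an interval of *width* $m^j$. Its *middle* is the location at offset $\lfloor m^j/2\rfloor$. Every location at distance less than $m^j/2$ from the middle lies in $p$.

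There are three kinds of vertices.

- The root is at location 0.
- At each location $z$ there is a *hub* $(z,a,\beta)$ for every $\beta\in\{0,1\}$ and every $a=(a_0,\dots,a_{h-1})$ in which $a_i$ is one of the seven satisfying assignments of clause $z_i$.
- At the middle of each cell $p$ of level $j\le h-k$ there is a *terminal* $(p,w,f)$ for every $f\in\{0,1\}^k$ and every $w=(w_0,\dots,w_{k-1})$ in which $w_i$ is a variable of clause $p_{j+i}$. Its *level* is $j$ and its *type* is $(j,w,f)$.

A hub $(z,a,\beta)$ *sees* $(j,w)$ if $w_i$ occurs in $z_{j+i}$ for every $i$. It then *reports* the vector $b\in\{0,1\}^k$ with $b_i=a_{j+i}(w_i)$. It *conflicts* with the terminals of type $(j,w,f)$ if it sees $(j,w)$ and $\langle f,b\rangle\ne\beta$ modulo 2. Note that every hub in the cell $p$ sees the pair $(j,w)$ of a terminal $(p,w,f)$.

The vertices other than hubs are divided into *chains*, and the root is a chain by itself. There are two variants.

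- In variant A, all terminals form one chain, and $s=1$.
- In variant B, each type forms a chain, and $s=3k$.

Let $Q=m^s$. There are at most $Q$ chains, since $1+h(6m)^k\le m^{3k}$.

To order the locations, write them in base $Q^2$ and take the most significant digit in which two of them differ. Compare these digits first by their residue modulo $Q$, and then by value. Each chain is ordered by location in this sense, with ties broken arbitrarily. Finally,

$$R=\{(\tau,\tau'):\tau\text{ is before }\tau'\text{ in a chain}\}\cup\{(\tau,\eta):\text{hub }\eta\text{ conflicts with terminal }\tau\}.$$

The relation $R$ is acyclic. In variant B it is also transitive, because conflicts depend only on the type. There are $2(7m)^h$ hubs and at most $2\cdot6^km^h$ terminals, so $\log n=\Theta(h\log m)$.

**Proposition 1.** *If $\Phi$ is satisfiable, then $\mathrm{OPT}\le2m^h$.*

*Proof.* Let $\alpha$ be a satisfying assignment. For each $\beta$, build a path from $r$ through all locations from left to right, using the hubs $(z,a,\beta)$ in which $a$ is induced by $\alpha$. Attach the other hubs as leaves at cost zero.

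Attach a terminal $(p,w,f)$ as a leaf, at cost zero, to the path with $\beta=\langle f,\alpha(w)\rangle$. Every hub of this path that sees $(j,w)$ reports $\alpha(w)$, so none conflicts with the terminal. Hubs have no forbidden ancestors, so the arborescence is feasible. ∎

For the next two propositions, let $P$ be a directed path of length $\lambda\ge1/2$ in a feasible arborescence. Let $J\le h$ be the largest level with $m^J\le2\lambda$. We use the following observation repeatedly. If the integers are partitioned into intervals of width $\omega\le2\lambda$, then the intervals containing a vertex of $P$ have total width at most

$$\lambda+2\omega\le5\lambda. \tag{2}$$

**Proposition 2.** *Let $W_j$ be the total width of the cells of level $j$ that contain a vertex of $P$ other than a hub. Then $\sum_{j\le J}W_j\le48s\lambda$.*

*Proof.* A *block* of rank $i$ is an aligned interval of width $Q^{2i}$. Let $I$ be the largest integer with $Q^{2I}\le2\lambda$.

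Fix a chain. By feasibility, its vertices on $P$ appear in the order of the chain. Let $n_i$ be the number of blocks of rank $i$ that they occupy, and put $y_i=n_iQ^{2i}$. Consider the subpaths of $P$ between consecutive vertices of the chain. Let $\lambda_i$ be the total length of those whose ends lie in the same block of rank $i+1$ but in different blocks of rank $i$. Then $\sum_i\lambda_i\le\lambda$.

The vertices in one block of rank $i+1$ are consecutive in the chain. Among them, the residue of digit $i$ changes at most $Q-1$ times. Every other change of this digit increases it by at least $Q$, and so needs length at least $(Q-1)Q^{2i}\ge Q^{2i+1}/2$. Hence $n_i\le Qn_{i+1}+2\lambda_i/Q^{2i+1}$, that is,

$$y_i\le(y_{i+1}+2\lambda_i)/Q.$$

By (2), $y_I\le5\lambda$. Summing over $i<I$ gives $\sum_{i<I}y_i\le7\lambda/(Q-1)\le14\lambda/Q$. Over all chains, the total is at most $14\lambda$.

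A cell of level $j$ lies in a block of rank $\lceil j/(2s)\rceil$, and each rank arises from at most $2s$ levels. The levels whose rank is below $I$ therefore contribute at most $28s\lambda$. Fewer than $4s$ levels $j\le J$ remain, and each contributes at most $5\lambda$ by (2). ∎

Give each terminal of level $j$ the *weight* $m^j/6^k$. The terminals of a cell then weigh as much as its width. We say that $P$ *serves* a terminal $\tau=(p,w,f)$ if $P$ has a hub in $p$, and neither the first such hub nor any earlier hub of $P$ conflicts with $\tau$.

**Proposition 3.** *If $\Phi$ is far, then the terminals of levels at most $J$ served by $P$ have total weight $O(\lambda)$.*

*Proof.* Fix a level $j\le\min\{J,h-k\}$, put $t=\min\{k,J-j\}$, and fix a cell $q$ of level $j+t$. Let $\tau=(p,w,f)$ be a uniformly random terminal of level $j$ in $q$. We show that $P$ serves $\tau$ with probability at most $3\gamma^t$.

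Put $D=\lceil\gamma^{-t}\rceil$. Let $\Lambda(w)$ list the first $D$ distinct vectors reported for $(j,w)$ along $P$, or all of them if there are fewer. Let $\eta(p)$ be the first hub of $P$ in $p$, if there is one.

First consider the event that $\eta(p)$ exists and its report is in $\Lambda(w)$. Condition on $w_t,\dots,w_{k-1}$, whose clauses are fixed by $q$. The clauses $p_j,\dots,p_{j+t-1}$ and the variables $w_0,\dots,w_{t-1}$ are then distributed as in the repeated game. The first player knows $p$, and answers with the corresponding assignments of $\eta(p)$. The second player knows $w$, and answers with the first $t$ coordinates of the $e$-th vector of $\Lambda(w)$. Undefined answers are arbitrary. On the event considered, they win for some $e\le D$. Its probability is therefore at most $D\gamma^{2t}\le2\gamma^t$.

Now fix $p$ and $w$ such that $\eta(p)$ exists and its report is not in $\Lambda(w)$. Then $D$ distinct vectors are reported before $\eta(p)$. If $\tau$ is served, $f$ satisfies $D$ linear equations with these vectors as coefficients. Their rank is at least $\log D$, so this has probability at most $1/D\le\gamma^t$.

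By (2), the cells $q$ that contain a vertex of $P$ have total width at most $5\lambda$. Summing over the levels, the weight served is at most $15\lambda\big(1/(1-\gamma)+h\gamma^k\big)=O(\lambda)$. ∎

**Proposition 4.** *If $\Phi$ is far, then $\mathrm{OPT}=\Omega(hm^h/s)$.*

*Proof.* Let $T$ be feasible. At each vertex that is not a leaf, select the first arc of a longest path from it to a leaf. Partition the arcs of $T$ into *branches*. A branch starts with an unselected arc, or with the selected arc of $r$, and follows selected arcs down to a leaf. If an arc belongs to a branch of length $\lambda$, then every path of $T$ that starts with this arc has length at most $\lambda$.

Let $\tau=(p,w,f)$ be a terminal of level $j$, and call a branch *long* if its length is at least $m^j/2$. The root lies on a long branch, of length at least $m^h-1$. Let $u$ be the last vertex of the path from $r$ to $\tau$ that lies on a long branch, and let $P$ be such a branch. Then $j\le J$ for this $P$.

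If $u\ne\tau$, the next arc towards $\tau$ belongs to a branch that is not long. In either case $c_{u\tau}<m^j/2$, so $u$ lies in $p$. If $u$ is a hub, then all vertices of $P$ up to $u$ are ancestors of $\tau$, and $P$ serves $\tau$. Otherwise $p$ is counted in the quantity $W_j$ of $P$.

By Propositions 2 and 3, a branch of length $\lambda$ accounts in this way for terminals of weight $O(s\lambda)$. All terminals together weigh $(h-k+1)m^h\ge hm^h/2$. Hence $hm^h=O(s\,c(T))$. ∎

*Proof of Theorem 1.* By Propositions 1 and 4, the optima of the far and satisfiable cases differ by a factor $\Omega(h/s)$. This is $\Omega(h)$ in variant A and $\Omega(h/\log h)$ in variant B. For constant $h$ the reduction is polynomial, which proves the last claim.

Now fix $\varepsilon>0$ and take $h=\lceil m^\varepsilon\rceil$. Then $\log\log n\ge\log h\ge\varepsilon\log m$. The two gaps are thus $\Omega(\varepsilon\log n/\log\log n)$ and $\Omega(\varepsilon\log n/(\log\log n)^2)$. An algorithm with a ratio as in the statement and running time $2^{(\log n)^d}$ would distinguish satisfiable from far formulas in time $2^{O((m^\varepsilon\log m)^d)}$. Since $d$ is fixed and $\varepsilon$ is arbitrary, this gives NP ⊆ SUBEXP. ∎

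### 2.2 The Set-Based Model

Let $V_v=\{u\in V:(v,u)\notin R\}$ be the set of vertices allowed on the path to $v$. The linear relaxation of the Set-Based model [6] is

$$\text{minimize}\quad\sum_{u,v}c_{uv}x_{uv} \tag{3}$$

$$\text{subject to}\quad\sum_{u}x_{uv}=1\qquad\forall v\ne r \tag{4}$$

$$\sum_{u\in V_v\setminus S,\;w\in S}x_{uw}\ge1\qquad\forall v\ne r,\ \forall S\subseteq V_v\setminus\{r\}:v\in S \tag{5}$$

$$x\ge0. \tag{6}$$

Constraints (4) give each vertex one parent. Constraints (5) say that the capacities $x$ support a unit flow from $r$ to $v$ inside $V_v$.

**Theorem 2.** *The integrality gap of (3)–(6) on metric instances is $\Theta(\log n)$. The lower bound holds on the real line. For transitive $R$ the gap is $\Omega(\log n/\log\log n)$.*

*Proof.* Constraints (5) imply the cut constraints of the MCA, so the relaxation has value at least $L$ [13]. The upper bound follows from (1).

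For the lower bounds, apply the construction to the eight clauses on three variables. This formula is far, and $\log n=\Theta(h)$. By Proposition 4, it suffices to find a fractional solution of cost at most $4m^h$.

Let $H=2\cdot7^h$ be the number of hubs at each location. Assign the following values, and zero to all other arcs:

- $4/H$ to each arc from $r$ to a hub at location 0;
- $4/H^2$ to each arc from a hub to a hub at the next location;
- $(1-4/H)/(H-1)$ to each arc between two hubs at the same location;
- $2/H$ to each arc that enters a terminal from a non-conflicting hub at its location.

Exactly $H/2$ hubs at the location of a terminal do not conflict with it, so (4) holds. The cost is $4(m^h-1)$.

For a terminal, every location has at least $H/2$ non-conflicting hubs. Choose $H/2$ of them at each location up to that of the terminal, and spread a unit flow uniformly over the chosen hubs. This respects the capacities.

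For a hub $\eta$, spread the flow uniformly over all hubs at the earlier locations. At the location of $\eta$, send $4/H$ directly to $\eta$, and send $(1-4/H)/(H-1)\le4/H$ through each other hub. This also respects the capacities, so (5) holds. ∎

## 3 A Quasi-Polynomial-Time Approximation Algorithm

**Theorem 3.** *The metric PCMCA has a deterministic $O(\log n/\log\log n)$-approximation algorithm that runs in quasi-polynomial time.*

We build a hierarchy of clusters and show that some inexpensive solution has few vertices whose subtrees straddle any given cluster. A recursive search then finds such a solution. This is the framework of Arora [1] and Talwar [22] for low-dimensional metrics.

Two difficulties arise here. The metric is arbitrary, and reconnecting a vertex changes the ancestors of its whole subtree. For the first, we separate dense from sparse regions, as in [3, 15]. For the second, each new ancestor of a vertex will be either an old ancestor or a $\prec$-earlier vertex.

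If $L=0$, the greedy rule is optimal. Otherwise we scale the costs so that $L=n$. Assume $n\ge4$, and put $\ell=\lceil\log n\rceil$.

### 3.1 A Hierarchy of Clusters

Let $B(x,\rho)$ be the set of vertices within distance $\rho$ of $x$. For $i=1,\dots,\ell$, let $N_i$ be a maximal set of vertices at pairwise distances greater than $2^i$.

Put $\kappa=1024$. A point $x\in N_i$ is *thin* if $B(x,20\cdot2^i)$ contains at most $\kappa$ points of $N_i$, and *thick* otherwise. Thus a set of thin points of $N_i$ with diameter at most $20\cdot2^i$ has at most $\kappa$ elements.

The next proposition shows that thick points are rare over all scales together. It is a packing estimate in the spirit of Jones [19].

**Proposition 5.** *If $N_i$ has $t_i$ thick points, then $\sum_i2^it_i\le72L$.*

*Proof.* Embed $V$ isometrically in $\mathbb R^n$ with the maximum norm, by $v\mapsto(c_{vu})_{u\in V}$. Let $\Gamma$ be the union of the segments of a minimum spanning tree. Let $\Psi(\delta)$ be the infimum of the sum of the diameters over all finite covers of $\Gamma$ by subsets of diameter at most $\delta$. The function $\Psi$ is nonincreasing, and $0\le\Psi\le L$. We claim that

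$$\Psi(2^{i+7})\le\Psi(2^{i-2})-2^it_i/8. \tag{7}$$

Assume $t_i>0$, put $\rho=2^i$, and take a cover by sets of diameter at most $\rho/4$. For $x\in N_i$, let $\mathcal U_x$ consist of the sets of the cover that have a point within distance $\rho/4$ of $x$. These families are disjoint. Since $\Gamma$ is connected and contains another point of $N_i$, the distance from $x$ takes every value of $[0,\rho/4]$ on $\Gamma$. The diameters in $\mathcal U_x$ therefore sum to at least $\rho/4$.

Let $Y$ be a maximal set of thick points at pairwise distances greater than $40\rho$. Assign each point of $N_i$ within distance $40\rho$ of $Y$ to a nearest point of $Y$. Every thick point is assigned. Each $y\in Y$ receives all points of $N_i$ within distance $20\rho$ of it, so it receives a group of $q>\kappa$ points.

For each group, replace all sets in the families $\mathcal U_x$ of its points by their union, which has diameter at most $81\rho\le128\rho$. This saves at least $q\rho/4-128\rho\ge q\rho/8$, and (7) follows. Summing (7) separately over the nine residues of $i$ modulo 9 proves the proposition. ∎

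Choose radii $\rho_i\in[2^i,2^{i+1}]$ uniformly and independently. The *balls of level $i$* are the sets $B(x,\rho_i)$ with $x\in N_i$ thin. An *atom of level $i$* is a maximal set of vertices that no ball of level at least $i$ separates.

Clusters are defined from the bottom up, and each has a representative vertex in it.

- The clusters of level 0 are the singletons. They are *irregular*.
- An atom of level $i$ contained in a ball of level $i$ is a *regular* cluster of level $i$. Its representative is arbitrary.
- Any other atom of level $i$ is disjoint from all balls of level $i$. Assign each cluster of level $i-1$ in it to a point of $N_i$ nearest to its representative. The clusters in this atom that are assigned to the same point merge into an *irregular* cluster of level $i$, which keeps one of their representatives.

The clusters of each level partition $V$ and refine those of the next level. They form a tree, in which equal sets of different levels count as different clusters. Since $N_\ell$ is a single thin point, the top cluster is $V$ and is regular.

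For a cluster $C$ of level $i\ge0$, put $\sigma(C)=2^i$. By induction, $C$ lies within distance $4\sigma(C)$ of its representative. Its diameter is thus at most $8\sigma(C)$.

Fix an optimal arborescence $T$, and let $k_C$ be the number of its arcs with exactly one end in $C$. Define

$$I=\sum_{C\text{ irregular}}\sigma(C),\qquad W=\sum_{C\text{ regular}}k_C\,\sigma(C).$$

**Proposition 6.** *Every cluster has at most $b=2^\kappa$ regular children. Moreover, $\mathbb E[I]=O(L)$ and $\mathbb E[W]=O(\ell\cdot\mathrm{OPT})$.*

*Proof.* A cluster of level $i+1$ lies in one atom of that level and has diameter at most $16\cdot2^i$. The balls of level $i$ that meet it have centres within $20\cdot2^i$ of each other, so there are at most $\kappa$ of them. The cluster therefore meets at most $2^\kappa$ atoms of level $i$.

An irregular cluster of level $i\ge1$ is determined by an atom and a point $x\in N_i$. The atom meets $B(x,2^i)$ and meets no ball of level $i$, so $x$ is thick.

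Fix a thick $x$. For $j\ge i$, let $Z_j$ count the balls of level $j$ that contain some but not all of $B(x,2^i)$. Their centres are within $3\cdot2^j$ of $x$, so there are at most $\kappa$ candidates. Each candidate is counted with probability at most $2^{i+1-j}$. At most $\prod_j2^{Z_j}$ atoms of level $i$ meet $B(x,2^i)$, and by independence

$$\mathbb E\prod_{j\ge i}2^{Z_j}\le\prod_{j\ge i}\big(1+2^\kappa\kappa\,2^{i+1-j}\big)=O(1).$$

The singletons contribute $n=L$ to $I$. Proposition 5 now gives $\mathbb E[I]=O(L)$.

If an arc $(u,v)$ has exactly one end in a regular cluster of level $i$, then some ball of level $j\ge i$ separates $u$ from $v$. So the arc contributes to $W$ at most $4\cdot2^j$ for each separating ball, where $j$ is the level of the ball. At each level $j$, at most $2\kappa$ balls can contain $u$ or $v$. Each of them separates the two vertices with probability at most $c_{uv}/2^j$. The expected contribution is at most $8\kappa\ell\,c_{uv}$. ∎

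### 3.2 Arborescences of Small Width

Arrange the children of each cluster in a balanced binary tree, and suppress nodes with one child. This gives a binary tree $\mathcal S$ of subsets of $V$, of depth at most $\ell^2$, whose leaves are the singletons. Each set of $\mathcal S$ is a union of children of one cluster.

The *interface* of a set $S$ in an arborescence $F$ consists of $r$ and of every vertex whose subtree, including the vertex itself, meets both $S$ and $V\setminus S$. It is closed under taking ancestors. The *width* of $F$ is the largest size of the interface of a set of $\mathcal S$.

**Proposition 7.** *Let $g=\lceil\frac12\log\ell\rceil$. There is an absolute constant $d$ such that, for every choice of the radii, some feasible arborescence $F$ has width at most $\ell^d$ and cost at most*

$$\mathrm{OPT}+O(W/g+2^gI).$$

*Proof.* Choose a threshold $K\in\{2,4,\dots,2^g\}$ and an offset $o\in\{0,\dots,g-1\}$ uniformly. A cluster $C$ is *light* if it is regular and $k_C\le K$, and *heavy* otherwise.

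A *piece* of $C$ is a connected component of the subgraph of $T$ induced by $C$. The *top* of a piece is its vertex closest to the root in $T$. A light cluster has at most $K$ pieces.

Mark all clusters of level 0 and the top cluster, which is light. Also mark each light cluster that satisfies one of these conditions:

1. its level is congruent to $o$ modulo $g$;
2. it has a heavy child;
3. its parent is heavy or has a heavy child.

The *parts* of a marked cluster $P$ of positive level are the highest marked clusters strictly below it. They partition $P$. Each piece $Z$ of $P$ is partitioned into pieces of parts, which we call its *subpieces*.

Working upwards, we construct for each piece $Z$ of a marked cluster an arborescence $F(Z)$ on $Z$. It is rooted at the top $z$ of $Z$ and has the following property:

$$\text{if }u\text{ is an ancestor of }v\text{ in }F(Z),\text{ then }u\text{ is an ancestor of }v\text{ in }T\text{ or }u\prec v. \tag{8}$$

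In neither case can $(v,u)$ belong to $R$, so $F=F(V)$ is feasible. At level 0 there is nothing to do. For a piece $Z$ of a higher marked cluster $P$, we start from the arborescences $F(Y)$ of its subpieces $Y$.

*Case 1: $P$ has no heavy child.* A light cluster with a heavy child is marked. Hence all clusters from $P$ down to its parts are light, and every part satisfies condition 1 or 2. The parts are at most $g$ levels below $P$, so there are at most $b^g$ of them.

For each subpiece with top $y\ne z$, let $u$ be the parent of $y$ in $T$. Add an arc to $y$ from the top of the subpiece containing $u$. Each new arc goes from a vertex to one of its descendants in $T$, so we obtain an arborescence satisfying (8).

*Case 2: $P$ has a heavy child.* Let $\mathcal C(P)$ consist of $P$, its parts, and the clusters between them. By condition 3, the clusters strictly between are heavy.

For each $C\in\mathcal C(P)$ that meets $Z\setminus\{z\}$, let $\mu(C)$ be the $\prec$-first vertex of $C\cap(Z\setminus\{z\})$. Call these vertices *leaders*. Assign parents as follows.

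- For a leader $v$, let $C$ be the highest cluster of $\mathcal C(P)$ with $\mu(C)=v$. The new parent of $v$ is $z$ if $C=P$. Otherwise it is $\mu(C')$, where $C'$ is the parent of $C$; note that $\mu(C')\prec v$.
- If the top $y\ne z$ of a subpiece is not a leader, its parent is $\mu(D)$, where $D$ is the part containing $y$.
- All other vertices keep their parents.

The only leader in a part $D$ is $\mu(D)$. Follow parents from a vertex $v\ne z$ in a subpiece $Y\subseteq D$. We first move upwards in $F(Y)$, and then reach either $z$ or $\mu(D)$, where $\mu(D)\preceq v$. From $\mu(D)$ we pass through ever earlier leaders of clusters above $D$, and end at $z$. Thus $F(Z)$ is an arborescence. It satisfies (8), because $z$ is an ancestor of $v$ in $T$.

*Cost.* Let $H$ be the sum of $\sigma(C)$ over the heavy clusters. We bound the cost of all arcs ever created.

An arc created in Case 1 comes from an arc $(u,y)$ of $T$ that leaves a part $D$, and it costs at most $c_{uy}+8\sigma(D)$. Each arc of $T$ is used at most once in this way, at the lowest marked cluster containing both its ends. If $D$ has a heavy child $C$, then $k_D\sigma(D)\le2K\sigma(C)$. So Case 1 costs at most

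$$\mathrm{OPT}+8W_o+16KH,$$

where $W_o$ is the part of the sum $W$ that comes from levels congruent to $o$.

In Case 2, $P$ has at most $K$ pieces. For each piece and each $C\in\mathcal C(P)$, at most one leader has $C$ as its highest cluster, and its new arc costs at most $16\sigma(C)$. A light part $D$ contains at most $K$ tops, each attached at cost at most $8\sigma(D)$. The vertex of a part of level 0 is $z$ or a leader. The cost at $P$ is therefore at most $24K\sum_{C\in\mathcal C(P)}\sigma(C)$.

A cluster belongs to at most two families $\mathcal C(P)$. Every member of such a family is heavy, or is the parent, a regular child or a regular sibling of a heavy cluster. By Proposition 6, Case 2 costs $O(KH)$ in total.

We now average over $o$ and $K$. Clearly $\mathbb E[W_o]=W/g$. A regular cluster $C$ is heavy only if $K<k_C$, and the possible values of $K$ below $k_C$ sum to at most $2k_C$. Hence

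$$\mathbb E[KH]\le2^gI+2W/g.$$

Some choice of $o$ and $K$ gives the stated cost.

*Width.* Put $M=2^g\max\{b^g,\ell+2\}=\ell^{O(1)}$. Case 1 adds at most $Kb^g\le M$ arcs over all pieces of $P$. Case 2 increases the depth by at most $\ell+2\le M$. So $F$ has depth at most $\ell M$.

Let $S\in\mathcal S$ be a union of children of a cluster $C$. We count the tails of the arcs of $F$ with exactly one end in $S$. Such an arc was created at a marked cluster $P$ equal to or above $C$, and there are at most $\ell$ of these.

In Case 1, $P$ contributes at most $M$ tails. In Case 2, the tail is either the top of a piece of $P$, or a leader $\mu(C')$ such that both ends of the arc lie in $C'$. The latter forces $C'$ to be equal to or above $C$. So $P$ contributes at most $K(\ell+1)\le M$ tails.

Every vertex of the interface of $S$ other than $r$ is one of these at most $\ell M$ tails, or an ancestor of one. The width is at most $1+\ell M(\ell M+1)=\ell^{O(1)}$. ∎

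### 3.3 The Recursive Procedure

A *partial solution* is a feasible arborescence rooted at $r$ on a subset of $V$. Algorithm 1 extends a partial solution $X$ by the vertices of a set $S\in\mathcal S$.

> **Algorithm 1.** Extend$(S,X)$
>
> 1. If $S\subseteq V(X)$, return $X$.
> 2. If $S=\{v\}$, attach $v$ to the nearest vertex of $X$ that keeps the solution feasible, and return the result. (The root always qualifies.)
> 3. Let $S_1,S_2$ be the children of $S$ in $\mathcal S$.
> 4. For every partial solution $Y\supseteq X$ that adds at most $2\ell^d$ vertices, all from $S$, form the union of Extend$(S_1,Y)$ and Extend$(S_2,Y)$.
> 5. Return the cheapest of these unions.

**Proposition 8.** *Extend$(V,\{r\})$ runs in quasi-polynomial time. It returns a feasible spanning arborescence that costs no more than any feasible arborescence $F$ of width at most $\ell^d$.*

*Proof.* The two calls in line 4 add disjoint sets of vertices to $Y$. Every path from the root in their union lies in one of the two results. By induction, the output is a partial solution on $V(X)\cup S$.

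Suppose that $X\subseteq F$ and that $X$ contains the interface of $S$ in $F$. We claim that the output costs at most $c(X)$ plus the cost of the arcs of $F$ whose heads lie in $S\setminus V(X)$.

If $S=\{v\}$ and $v\notin V(X)$, the parent of $v$ in $F$ belongs to the interface, so it is a candidate in line 2. Otherwise let $Y$ be the subtree of $F$ on $V(X)$ and the interfaces of $S_1$ and $S_2$. A vertex of these two interfaces that lies outside $S$ also belongs to the interface of $S$. Thus $Y$ is tried in line 4, and the claim follows by induction. The interface of $V$ is $\{r\}$, so the claim applies to the initial call.

Each call makes $n^{O(\ell^d)}$ further calls, and the recursion has depth at most $\ell^2$. ∎

*Proof of Theorem 3.* By Proposition 6, and since $2^g=O(\ell/g)$ and $L\le\mathrm{OPT}$, some choice of the radii satisfies

$$W/g+2^gI=O(\ell/g)\cdot\mathrm{OPT}=O(\log n/\log\log n)\cdot\mathrm{OPT}.$$

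The balls of level $i$ depend only on which distances are at most $\rho_i$. There are therefore at most $(n^2+1)^\ell$ essentially different choices of the radii. Run Algorithm 1 for each of them and return the cheapest result. Propositions 7 and 8 give the ratio and the running time. ∎

## 4 Conclusions

Unless NP has subexponential-time algorithms, the best ratio for the metric PCMCA in quasi-polynomial time is $\Theta(\log n/\log\log n)$. The real line is as hard as an arbitrary metric. The Set-Based relaxation, although very accurate on the benchmarks of [6], has the same worst-case gap as the minimum spanning tree bound, up to a constant factor. The constants in our algorithm are large, and it is not meant for computation.

Two gaps remain, each of a factor $\log\log n$. In polynomial time, the best ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For transitive precedence graphs, the lower bound is $\Omega(\log n/(\log\log n)^2)$. The approximability of the variation with waiting times is a further open question.

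## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[3] Y. Bartal, L.-A. Gottlieb, R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. *SIAM J. Comput.* 45, 2016.

[4] M. Charikar, R. Motwani, P. Raghavan, C. Silverstein. Constrained TSP and low-power computing. *WADS*, 1997.

[5] M. Charikar, J. Naor, B. Schieber. Resource optimization in QoS multicast routing of real-time multimedia. *IEEE/ACM Trans. Netw.* 12, 2004.

[6] X. Chou, M. Dell'Amico, J. Jamal, R. Montemanni. Precedence-constrained arborescences. *European J. Oper. Res.* 307, 2023. arXiv:2208.02327.

[7] Y. J. Chu, T. H. Liu. On the shortest arborescence of a directed graph. *Scientia Sinica* 14, 1965.

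[8] J. Chuzhoy, A. Gupta, J. Naor, A. Sinha. On the approximability of some network design problems. *ACM Trans. Algorithms* 4, 2008.

[9] M. Dell'Amico, J. Jamal, R. Montemanni. A mixed integer linear program for a precedence-constrained minimum-cost arborescence problem. *ICIEA (Europe)*, 2021.

[10] M. Dell'Amico, J. Jamal, R. Montemanni. A branch-and-bound algorithm for the precedence-constrained minimum-cost arborescence problem. *Comput. Oper. Res.* 156, 2023.

[11] M. Dell'Amico, J. Jamal, R. Montemanni. Compact models to solve the precedence-constrained minimum-cost arborescence problem with waiting times. *Algorithms* 17, 2024.

[12] Y. Dinitz, M. Elkin, S. Solomon. Low-light trees, and tight lower bounds for Euclidean spanners. *Discrete Comput. Geom.* 43, 2010.

[13] J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards* 71B, 1967.

[14] I. Gholami, M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

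[15] L.-A. Gottlieb. A light metric spanner. *FOCS*, 2015.

[16] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[17] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[18] M. Imase, B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4, 1991.

[19] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

[20] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[22] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.
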